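# The strength of lifted cover and lifted pack inequalities on random 0-1 knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cutting planes for knapsack constraints are usually compared by the fraction of the integrality gap that they close. We determine the order of this fraction for random 0-1 knapsack problems with one constraint, $n$ uniformly distributed real weights, uniform or weakly correlated profits, and capacity proportional to $n$. The following holds with high probability. Cover, extended cover, weight, simple lifted cover and simple lifted pack inequalities together close a fraction $1/\log^2 n$, up to arbitrarily slowly growing factors. Minimal cover inequalities lifted in the customary three phases (up, down, up) together close a fraction $\Theta(1/\log n)$. On the other hand, a *single* pack inequality, lifted in the same three phases, closes the whole gap. This last statement is an existence result, not a separation algorithm.

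**Keywords** Integer programming · Knapsack problems · Cutting planes · Probabilistic analysis

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

Consider the 0-1 knapsack problem
$$z_{IP}=\max\{c^Tx:\ a^Tx\le b,\ x\in\{0,1\}^n\},$$
and let $z_{LP}$ be the value of its linear programming (LP) relaxation. If adding *all* members of a family of valid inequalities lowers the LP value to $z$, the family *closes the fraction* $(z_{LP}-z)/(z_{LP}-z_{IP})$ of the gap.

Kaparis and Letchford [14] tested cover inequalities (CIs), extended cover inequalities (ECIs), weight inequalities (WIs), lifted cover inequalities (LCIs) and lifted pack inequalities (LPIs). On dense random instances with several constraints, the families that use no down-lifting closed between 0.86% and 1.67% of the gap on average. General LCIs closed 2.06%, general LPIs 4.24%, and all knapsack facets 10.28%.

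The position of the LPIs is puzzling. An LCI starts from a facet of a restricted polytope, whereas an LPI starts from a redundant inequality and need not define a facet. Both were separated heuristically, so the ranking might belong to the heuristics rather than to the inequalities. We ask whether LPIs really are stronger than LCIs on a typical dense constraint, and by how much.

We use the following model. Fix $\kappa\ge0$ and $0<\beta<1/2$. Let $a_1,q_1,\dots,a_n,q_n$ be independent and uniform on $[0,1]$, and put
$$c_j=\kappa a_j+q_j,\qquad b=\beta n. \tag{1}$$
The case $\kappa=0$ is the model of Lueker [17]. The case $\kappa=2$ is a continuous, one-constraint analogue of the instances of Chu and Beasley [7] used in [14]. All of our results concern model (1) and hold with probability tending to 1 (w.h.p.). They are organised as follows.

- Sect. 2 recalls the inequalities and earlier work, and Sect. 3 collects some tools.
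- Sect. 4 shows that the families without down-lifting close a fraction of order $1/\log^2n$, up to arbitrarily slowly growing factors.
- Sect. 5 shows that LCIs lifted in the order up, down, up close a fraction $\Theta(1/\log n)$. To close a constant fraction, LCIs need $\Omega(\log n/\log\log n)$ alternations between up- and down-lifting.
- Sect. 6 shows that there is one LPI, lifted in the order up, down, up, that makes the LP optimum integral.
- Sect. 7 discusses the limits of these results.

We write $N=\{1,\dots,n\}$ and $v(S)=\sum_{j\in S}v_j$, and $\chi^S$ is the incidence vector of $S$. For $Z\subset\mathbb R$, $|Z|$ is its Lebesgue measure. Logarithms are natural, $n$ is large, and constants may depend on $\kappa$ and $\beta$.

## 2 Literature review

### 2.1 Lifted cover inequalities

A *cover* is a set $C$ with $a(C)>b$, and its CI is $x(C)\le|C|-1$. The ECI also gives coefficient 1 to each item that is at least as heavy as every item of $C$ [3].

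To obtain an LCI [3, 20, 21], choose a cover $C$ and a set $D\subset C$. Fix the variables in $D$ at 1 and those outside $C$ at 0. We call $C\setminus D$ the *seed* and require, as in [6], that it be a minimal cover for the capacity $b-a(D)\ge0$. Starting from the CI of the seed, release the fixed variables one at a time, each with its best valid coefficient. This is *up-lifting* for a variable fixed at 0 and *down-lifting* for one fixed at 1. The order must make every lifting problem feasible. The coefficients are then non-negative integers. The LCI is *simple* if $D=\emptyset$.

A *phase* is a run of consecutive liftings in the same direction. The schemes of [11, 12, 14] use the order up, down, up. We call an inequality *three-phase* if it is lifted in this order, with any assignment of variables to the phases.

Later work includes new lifting procedures [16, 19] and hardness results for lifting [6] and separation [8].

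### 2.2 Lifted pack inequalities

A *pack* is a set $P$ with $a(P)\le b$. Its WI [22] is
$$\sum_{j\in P}a_jx_j+\sum_{j\notin P}\alpha_jx_j\le a(P), \tag{2}$$
with $\alpha_j=\max\{0,\,a_j-b+a(P)\}$. Stronger liftings are given in [2].

Kaparis and Letchford [14] proposed sequential lifting. One fixes a set $D\subset P$ at 1 and $N\setminus P$ at 0, and lifts $\sum_{j\in P\setminus D}a_jx_j\le a(P\setminus D)$. This is what we mean by an LPI. The terms *seed*, *simple* and *three-phase* are used as before.

### 2.3 Random knapsack problems

Lueker [17] proved that the expected gap is $O(\log^2n/n)$ when $\kappa=0$. Dyer and Frieze [10] treated several constraints, and consequences for branch-and-bound appear in [5, 9]. These papers do not analyse knapsack cuts.

The closest result that we know is due to Hunsaker and Tovey [13]. They showed that Chvátal's random instances, which have $c=a$ and very large weights, need exponentially many branch-and-bound nodes even when simple LCIs are used. We know of no earlier estimate, on random instances, of the fraction of the gap closed by any of the above families.

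## 3 Preliminaries

### 3.1 Reduced costs and the core

W.h.p. $a(N)>b$. Let $s$ be the fractional item of the LP optimum, and put
$$\lambda=c_s/a_s,\quad G=\{j:c_j>\lambda a_j\},\quad r=b-a(G)\in[0,a_s),\quad d_j=|c_j/\lambda-a_j|.$$
We call $G$ and $N\setminus G$ the two *sides*. Let $y_j=|x_j-\chi_j^G|$. Let $w_j=-a_j$ on $G$ and $w_j=a_j$ elsewhere. The slack of $x$ is $\sigma=b-a^Tx=r-w^Ty$, and its *loss* is
$$(z_{LP}-c^Tx)/\lambda=\sigma+d^Ty.$$
We identify a 0-1 point with its *flip set* $S=\{j:y_j=1\}$, which is feasible when $w(S)\le r$. Let $\Gamma=(z_{LP}-z_{IP})/\lambda$ be the least loss of a feasible flip set.

Put $\nu=q_s/a_s=\lambda-\kappa$. The function $F(t)=\mathbb E[a_1\mathbf 1(q_1>ta_1)]$ equals $1/2-t/3$ for $0\le t\le1$ and $1/(6t^2)$ for $t\ge1$. Define
$$\nu^*=F^{-1}(\beta),\quad h=\min\{1,1/\nu^*\},\quad \mu=2h(\kappa+\nu^*)n,\quad \Delta=\frac{3\log^2n}{\pi^2\mu}.$$
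The *core* is $J=\{j:d_j\le\log^4n/n\}$. We also put $K(k)=\{j\ne s:d_j\le k/n\}$.

To avoid conditioning on the LP optimum, we use a *reference model*. Fix $\nu$ with $|\nu-\nu^*|\le n^{-1/3}$. Draw the $n-1$ items other than $s$ as in (1), and compute their sides and reduced costs $d_j$ from $\nu$. Then draw $r$, and redraw the weights of all core items including $s$, independently and uniformly on $[0,h]$.

Call an item *idle* if $a_j\le h/10$ and $q_j\ge1/2$. For $\nu$ as above, idle items lie in $G\setminus J$.

**Lemma 1** *Consider an event that depends only on $r$ and on the weights, sides and reduced costs of the non-idle items, and not on their labels. If it holds w.h.p. in the reference model, uniformly in $\nu$, then it holds w.h.p. in model (1).*

*Proof* Since $F'(\nu^*)<0$, Chebyshev's inequality shows that $|\nu-\nu^*|>T/\sqrt n$ has probability $O(T^{-2})$ for fixed $T$ and large $n$. Also, w.h.p. at least $hn/40$ items are idle.

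The ratio $q_1/a_1$ is within $T/\sqrt n$ of $\nu^*$ with probability $O(T/\sqrt n)$. Given its value $\nu$, the weight $a_1$ has bounded density on $[0,h_\nu]$, where $h_\nu=\min\{1,1/\nu\}$. Condition also on $a_1$, on the set of idle items and on the data of all other items. Then
$$r=b-\sum_{j\ge2}a_j\mathbf 1(q_j>\nu a_j)$$
involves a sum of $\Omega(n)$ independent uniform variables, and so has density $O(n^{-1/2})$. We have $s=1$ exactly when $0\le r<a_1$.

Thus, on $\{s=1\}$, the law of the relevant data has density $O(n^{-1/2})$ with respect to the law in which $r$ and $a_1$ are uniform on $[0,h_\nu]$ and everything is independent. The latter law is within total variation distance $O(n^{-1/3}\log^4n)$ of the reference model. Indeed, given its side and reduced cost, a core weight is uniform on an interval whose ends are within $O(n^{-1/3})$ of $0$ and $h$.

Summing over the $n$ choices of $s$, the event fails with probability at most
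$$n\cdot O(T/\sqrt n)\cdot O(n^{-1/2})\cdot o(1)+O(T^{-2})+o(1).$$
Let $n\to\infty$ and then $T\to\infty$. □

Unless we say otherwise, probabilities are computed in the reference model and transferred by Lemma 1. In that model the small reduced costs have intensity $(1+o(1))\mu/2$ on each side. So if $k\to\infty$ and $k\le\log^4n$, then w.h.p. $K(k)$ has $\Theta(k)$ items on each side, and their weights are asymptotically equidistributed in $[0,h]$.

### 3.2 The size of the gap

Sect. 6 needs more than the order of $\Gamma$, so we prove the following auxiliary estimate. It uses first and second moments, in the spirit of [5, 10, 17].

**Lemma 2** *W.h.p. $\Gamma=(1+o(1))\Delta$. Moreover, for fixed $\gamma>0$, w.h.p. at most $n^{\sqrt\gamma+o(1)}$ sets $S$ have $d(S)\le\gamma\Delta$.*

*Proof* Put $t=\log n/(2\sqrt\gamma\,\Delta)$. The integrals of $\log(1+e^{-z})$ and $z/(1+e^z)$ over $[0,\infty)$ both equal $\pi^2/12$. By Chebyshev's inequality, w.h.p.
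$$\sum_j\log(1+e^{-td_j})=(\sqrt\gamma/2+o(1))\log n, \tag{3}$$
whether the sum is over $J$ or over $K_1=K(\log^{1.1}n)$. The number of sets with $d(S)\le\gamma\Delta$ is at most $e^{t\gamma\Delta}\prod_{j\in J}(1+e^{-td_j})=n^{\sqrt\gamma+o(1)}$.

Since $r$ is independent of the items, each such set has slack in $[0,\Delta]$ with probability $O(\Delta)$. Hence w.h.p. $\Gamma>\gamma\Delta$ when $\gamma<1$.

Now let $\gamma>1$. Form $S\subseteq K_1$ by including each $j$ independently with probability $1/(1+e^{td_j})$. Over the choice of both the instance and $S$, the means of $td(S)$ and $w(S)$ are $(1+o(1))t\gamma\Delta$ and $o(1)$, and both variances are $O(\log n)$. So w.h.p. the instance is such that, with probability at least $1/2$,
$$\Delta\le d(S)\le(2\gamma-1)\Delta\quad\text{and}\quad|w(S)|\le\log^{0.6}n. \tag{4}$$

By (3), a particular set with $d(S)\ge\Delta$ is drawn with probability at most $n^{-(\sqrt\gamma+1/\sqrt\gamma)/2+o(1)}\le1/n$. Take two independent draws and average over the weights. The probability that both satisfy the first condition in (4) and have values of $w$ within $1/n$ of each other is at most $1/n+2/(hn)$. By Markov's inequality, w.h.p. it is at most $\log^{0.1}n/n$ for the actual weights.

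By the Cauchy–Schwarz inequality, the values $w(S)$ of the sets satisfying (4) then occupy $\Omega(n/\log^{0.1}n)$ cells of a grid of spacing $1/n$. Let $Y$ be the union of the intervals $[w(S),w(S)+1/n]$ over these sets. There is an interval $I$ of length $h/2$, at distance $O(\log^{0.6}n)$ from 0, with $|Y\cap I|=\Omega(\log^{-0.7}n)$.

Take $O(\log^{0.6}n)$ items of $K(2\log^{1.1}n)\setminus K_1$, on one side and with weights in $[h/4,h/2]$, to obtain a set $T$ with $I\subseteq r-w(T)-[0,h]$. There are $\Omega(\log^{1.1}n)$ items outside $G$ in $K(3\log^{1.1}n)\setminus K(2\log^{1.1}n)$. Each independently satisfies $r-w(T)-a_j\in Y$ with probability $\Omega(\log^{-0.7}n)$, so w.h.p. one does. This gives a feasible set $S\cup T\cup\{j\}$ with loss at most $(2\gamma-1)\Delta+O(\log^{1.7}n/n)$. Finally let $\gamma\downarrow1$. □

### 3.3 Subset sums of the core

Put $m=2\lceil1/h\rceil$ and $K^*=K(A\log n)$, where $A$ is a large constant. Hoeffding's inequality on a grid of spacing $10^{-4}$, together with Lipschitz continuity in $\theta$, gives w.h.p.
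$$\Big|\frac1{|K^*|}\sum_{j\in K^*}e^{2\pi\mathrm i\theta a_j}-\frac1h\int_0^he^{2\pi\mathrm i\theta z}\,dz\Big|\le\frac1{100}\qquad\text{for all }|\theta|\le n^2. \tag{5}$$
We also take $A$ so large that w.h.p. each side of $K^*$ weighs at least $3000m\log n$.

Property (5) makes translation by the weights in $K^*$ expand sets, as in the theorem of Alon and Roichman [1] on random Cayley graphs.

**Lemma 3** *Let $1\le\ell\le\log n$ and $n^{-3/2}\le\rho\le1$. Let $Z_1,\dots,Z_m\subset[-1,1]$ be finite sets with $|Z_i+[0,\rho]|\ge e^{-\ell}$. Let $K'\subseteq K^*$ omit at most $|K^*|/50$ items, and let $v_j=\pm a_j$ with arbitrary signs. Then there is $S\subseteq K'$ with $|S|\le60m\ell$ such that*
$$Z_1+\dots+Z_m+\{v(T):T\subseteq S\}+[0,m\rho]$$
*contains an interval of length 1.*

*Proof* Let $Z$ be a finite union of intervals of length at least $\rho$, and put
$$f(z)=|Z\cap(Z+z)|=\int|\widehat{\mathbf 1_Z}(\theta)|^2e^{2\pi\mathrm i\theta z}\,d\theta.$$
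For $z\ge0$ we have $|Z|-f(z)\le z|Z|/\rho$. Averaging over $z\in[0,n^{-2}]$ shows that the frequencies $|\theta|>n^2$ contribute at most $n^{-1/2}|Z|$ to $\int|\widehat{\mathbf 1_Z}|^2=|Z|$. By (5), the mean of $f(a_j)$ over $K^*$ is therefore within $|Z|/50$ of the mean of $f$ over $[0,h]$.

Call $Z$ *thick* if it fills more than $3/4$ of some interval of length $h$. If $Z$ is not thick, the mean of $f$ over $[0,h]$ is at most $3|Z|/4$. Then at least a tenth of the items of $K^*$ have $f(a_j)\le0.9|Z|$. As $f$ is even, these items satisfy $|Z\cup(Z+v_j)|\ge1.1|Z|$.

Start with $Z=Z_1+[0,\rho]$. While $Z$ is not thick, replace it by $Z\cup(Z+v_j)$ for such an item $j\in K'$ that has not been used before. After $i$ steps we have $1.1^ie^{-\ell}\le i+3$, so $i<60\ell$. Repeat for $Z_2,\dots,Z_m$. An unused item is always available, because $60m\ell\le|K^*|/50$.

The sum of two thick sets contains an interval of length $h$. Hence the sum of $m$ thick sets contains an interval of length 1. □

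### 3.4 Lifting in cost form

Given an inequality $\alpha^Tx\le\alpha_0$, let $p_j=-\alpha_j$ on $G$ and $p_j=\alpha_j$ elsewhere, and put $g=w-p$. The inequality can be written in the *cost form*
$$\sigma+g^Ty\ge\delta,\qquad\text{where }\delta=r+\alpha(G)-\alpha_0. \tag{6}$$
Lifting a variable fixed at $y_j=0$ gives it the least cost $g_j$ that preserves validity.

We will use the following criterion, which is immediate by induction on the lifting order. Suppose that an inequality extends the seed inequality and is valid when certain variables are released. Suppose that each of them is changed from its fixed value in some tight feasible solution in which all later variables keep their fixed values. Then sequential lifting produces exactly this inequality.

The next lemma controls the variables that remain.

**Lemma 4** *Let (6), with $\delta\ge0$, be valid when the variables in a set $E$ are free and $y_j=0$ elsewhere. Suppose that, for some $0\le R\le1$ and $R'\ge0$:*

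*(i) for each $|z|\le\log n$ there is $S\subseteq E$ such that $\sigma=r-z-w(S)$ satisfies $\sigma\ge0$ and $\sigma+g(S)\le R$;*

*(ii) $g(S)\ge2R|w(S)|/\log n-R'$ for all $S\subseteq E$.*

*Then the remaining variables can be lifted in any order, and each receives a cost of at most $\delta+3R+R'$.*

*Proof* Each lifting problem is feasible by (i). Consider the moment when $j$ is lifted, and let $T$ be a set of previously lifted items outside $E$. If $|w(T)|\le\log n$, then (i) and validity give $g(T)\ge-R$. Otherwise, repeatedly split off sets of items with the sign of $w(T)$ and total weight in $(\log n-1,\log n]$. This gives, in all cases,
$$g(T)\ge-R-2R|w(T)|/\log n.$$

Let $\{j\}\cup T\cup S$, with $S\subseteq E$ and slack $\sigma$, solve the lifting problem. Then $|w(T)|\le2+\sigma+|w(S)|$. By (ii),
$$g_j=\delta-\sigma-g(T)-g(S)\le\delta+3R+R'.\qquad\square$$

### 3.5 Test points

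To show that a family is weak, we exhibit a point of small loss that satisfies all of its members.

Let $K=K(k)$, where $k\to\infty$ and $k\le\log^4n$. Let $0<\bar\sigma\le1$ and $1\le M\le c_0k$, for a small constant $c_0$. The *test point* $\bar x$ is given by
$$y_j=\frac{M+r}{a(K\setminus G)}\ \text{ on }K\setminus G,\qquad y_j=\frac{M+\bar\sigma}{a(K\cap G)}\ \text{ on }K\cap G,\qquad y_j=0\ \text{ elsewhere}.$$
Its slack is $\bar\sigma$. W.h.p. its loss is $\bar\sigma+O(Mk/n)$ and all $y_j\le1/2$. Hence
$$\min\{\bar x_j,1-\bar x_j\}\ge\frac M{|K|}\ \ (j\in K),\qquad\sum_{j\in K}a_j\min\{\bar x_j,1-\bar x_j\}\ge2M. \tag{7}$$

**Lemma 5** *Let $\alpha^Tx\le\alpha_0$, with $\alpha\ge0$, be valid and violated by $\bar x$. After positive scaling it reads*
$$\sigma+\sum_jg_j|x_j-\chi^H_j|\ge\delta,\qquad g_j=|\alpha_j-a_j|,$$
*for a set $H$ with $0\le b-a(H)<1$. Moreover, $\bar\sigma<\delta<1$ and $g(K)<\delta|K|/M$.*

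*Proof* Sort the items by non-increasing $\alpha_j/a_j$, and let $H$ be the longest prefix that fits. The ratio of the next item is positive, since otherwise $\chi^H$ would maximise $\alpha^Tx$ over the unit cube. Scale this ratio to 1, and form (6) with $H$ in place of $G$. Validity at $\chi^H$ gives $\delta<1$. Violation at $\bar x$, together with (7), gives the other two bounds. □

## 4 On inequalities without down-lifting

We show that a test point with constant $M$ satisfies all inequalities of this kind. We treat covers first and packs second.

### 4.1 Inequalities derived from covers

**Proposition 1** *If $M$ is a large enough constant, then w.h.p. $\bar x$ satisfies all CIs, ECIs and simple LCIs.*

*Proof* Every cover has at least $\beta n/2$ items of weight at least $\beta/2$. Removing $1+\lceil2/\beta\rceil$ of them from a minimal cover makes room for any other item. So the coefficients of each inequality in question take at most $t=1+\lceil2/\beta\rceil$ values.

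Suppose that one of them is violated, and apply Lemma 5. Divide $[0,h]$ into $2t+1$ equal intervals. W.h.p. each contains at least $|K|/(4t+2)$ weights from $K$. Form that many disjoint groups, each with one item from every odd-numbered interval.

In each group, two items $i,j$ have the same coefficient, so $g_i+g_j\ge|a_i-a_j|\ge h/(2t+1)$. This contradicts $g(K)<|K|/M$ once $M\ge2(2t+1)^2/h$. □

### 4.2 Inequalities derived from packs

We use the Raikov–Kneser inequality [15]: non-empty compact subsets $X,Y$ of a circle of length $l$ satisfy $|X+Y|\ge\min\{l,|X|+|Y|\}$.

**Lemma 6** *There are a constant $k_0$ and a number $\xi=O(1/n)$ such that the following holds w.h.p. For every $P\subseteq N$ with $a(P)>b-1$ and every $z\in[k_0,a(P)/2]$, some $S\subseteq P$ has $z\le a(S)\le z+\xi$.*

*Proof* We work directly in model (1). Put $t=\lceil12/\beta^2\rceil$, $k_0=3t$ and $V=\lfloor\beta n/(8k_0)\rfloor$. Divide $[0,1]$ into $V$ equal cells, containing $n_1,\dots,n_V$ weights. By Chebyshev's inequality, w.h.p. $\sum_in_i^2\le3n^2/V$.

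Call a cell *rich* if it contains at least $2k_0$ items of $P$. The rich cells hold at least $\beta n/2$ items. By the Cauchy–Schwarz inequality, their closed union $Z$ has $|Z|\ge\beta^2/12$.

Translate $Z$ to a set $Z'$ with minimum 0 and maximum $l$. The $t$-fold sumset of $Z'$ lies in $[0,tl]$ and meets every residue class modulo $l$. As $0,l\in Z'$, the $3t$-fold sumset contains $[tl,2tl]$. So the $k_0$-fold sumset of $Z$ contains an interval $I\subseteq[0,k_0]$ of length 1.

Set aside the $k_0$ lightest items of $P$ in each rich cell. Every point of $I$ is within $k_0/V$ of a subset sum of these items. The other items of $P$ weigh at least $a(P)/2$ in total. Subtracting their weights from $z+k_0/V$, one at a time, we must reach $I$. The claim follows with $\xi=2k_0/V$. □

**Proposition 2** *If $M\ge3k_0+7$ and $\bar\sigma=3\xi$, then w.h.p. $\bar x$ satisfies every valid inequality of the form (2), for every pack $P$ and every choice of the $\alpha_j$.*

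*Proof* Put $r_P=b-a(P)$. If $r_P\ge1$, validity forces all $\alpha_j\le0$, and there is nothing to prove. So let $r_P<1$.

Let $v$ agree with $\bar x$ outside $P$ and vanish on $P$. Since $a(P)\le b$, we have $\sum_{j\in P}a_j(1-\bar x_j)\le\bar\sigma+a^Tv$. Hence (7) gives $M-1\le a^Tv\le b$.

There is a random set $T\subseteq N\setminus P$ with $\mathbb E\chi^T=v/3$ and $|a(T)-a^Tv/3|\le1$. It is obtained by systematic sampling. Lay out intervals of lengths $v_j/3$ in non-increasing order of weight, and select those that meet a uniformly shifted copy of $\mathbb Z$. The number selected from each prefix is within 1 of its mean, so summation by parts gives the bound.

Lemma 6 applies with $z=a(T)-r_P$ and gives a set $S$. Since $(P\setminus S)\cup T$ fits in the knapsack, $\alpha(T)\le a(S)\le a(T)-r_P+\xi$. Taking expectations gives $\alpha^Tv\le a^Tv-3r_P+3\xi$. So the left-hand side of (2) at $\bar x$ is at most $b-\bar\sigma-3r_P+3\xi\le a(P)$. □

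### 4.3 The fraction closed

**Theorem 1** *Let $\omega(n)\to\infty$. In model (1), w.h.p. the CIs, ECIs, simple LCIs, WIs and simple LPIs together close at most a fraction $\omega/\log^2n$ of the gap. Each of the five families alone closes at least $1/(\omega\log^2n)$.*

*Proof* For the upper bound, use Propositions 1 and 2 with $k=\min\{\sqrt\omega,\log n\}$. The test point has loss $O(\sqrt\omega/n)$, and Lemma 2 applies.

For the lower bound, put $Y=\sum_{j\ne s}y_j$. Each family implies $Y\ge(a_s-r)y_s$. For the first three, this follows from the CI of $G\cup\{s\}$, which they imply. For the other two, take the pack $G$ and, in the case of LPIs, lift $s$ first.

Hence $r\le\sigma+y_s+Y\le\sigma+2Y/(a_s-r)$. With $d_{\min}=\min_{j\ne s}d_j$, the loss is at least
$$\sigma+d_{\min}Y\ge r\min\{1,\ d_{\min}(a_s-r)/2\}.$$
W.h.p. each of $r$, $|a_s-r|$ and $nd_{\min}$ exceeds $\omega^{-1/4}$. □

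## 5 On general LCIs

In this section we bound the strength of LCIs in terms of their number of phases. We then show that the bound has the right order for three phases.

### 5.1 An upper bound

The argument runs as follows. An LCI that cuts off a test point must be built up from light seed items. If there are few phases, some heavy item is lifted against many much lighter ones. Those lighter items are cheap and have many subset sums, and this produces a feasible solution that violates the LCI.

**Proposition 3** *W.h.p., for every $L\ge1$, the LCIs with at most $L$ phases close a fraction $O(L\log(L+1)/\log n)$ of the gap.*

*Proof* Put
$$B=100mL,\qquad\ell=\log(24mB^L/h)=O(L\log(L+1)),\qquad M=10^5m\ell.$$
We may assume that $\ell$ is at most a small constant times $\log n$, since otherwise the claim is trivial. Take the test point with $K=K^*$ and $\bar\sigma=1/n$. Its loss is $O(\ell\log n/n)$. By Lemma 2, it suffices to show that it violates no LCI with at most $L$ phases.

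Suppose that it violates one, and apply Lemma 5. For the rest of the proof, flips, sides and the signs in $w$ refer to $H$. After scaling, the seed coefficients equal some $u>0$, and all coefficients are integer multiples of $u$. Call $j\in K^*$ *cheap* if $g_j\le100\delta/M$. At least 99% of $K^*$ is cheap.

*Step 1: we have $u\le\delta$.* Otherwise, put $\theta=\lceil u/h\rceil/u$, so that $1/h\le\theta\le1/h+1/u\le n^2$. For cheap $j$, the distance from $\theta a_j$ to $\mathbb Z$ is at most $\theta g_j\le200/(hM)\le10^{-3}$. The first average in (5) then has modulus above $0.9$. The second has modulus at most $1/(\pi\theta h)\le1/\pi$. This contradicts (5).

*Step 2: finding many light items.* Put $W_0=3\delta$. Let $W_i$ be the maximum of $W_{i-1}$ and the weights lifted in phase $i$, allowing empty phases. Some cheap item weighs at least $h/2$, and if it is in the seed then it weighs at most $u+\delta\le W_0$. Hence $h/2\le W_L\le3$.

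Put $n_i=\lfloor W_i/(BW_{i-1})\rfloor$. We claim that, whenever $n_i\ge1$, there is a set $S_i$ with
$$a(S_i)\ge W_i/2,\qquad g(S_i)\le2\delta,\qquad\max_{j\in S_i}a_j\le W_{i-1}. \tag{8}$$

Let $X$ be the cover with one seed item removed. Let $j$ be the heaviest item of phase $i$, and let $X'$ be the set of items packed in an optimal solution of its lifting problem, including those still fixed at 1. Both $\chi^X$ and $\chi^{X'}$ are feasible and tight for the final LCI. So both slacks lie in $[0,\delta]$, and $g(X\triangle X')\le2\delta$.

Take $S_i=X\setminus X'$ if $j$ is up-lifted, and $S_i=X'\setminus X$ if $j$ is down-lifted. Then $a(S_i)\ge a_j-\delta\ge W_i/2$. Each item of $S_i$ either was lifted in an earlier phase or lies in the seed. In the latter case it weighs at most $u+2\delta\le W_0$. This proves (8).

*Step 3: forming many subset sums.* Treat the phases with $n_i\ge1$ in increasing order. In phase $i$ we will select items of total weight at most $W_i/(50L)$. So the items selected before phase $i$ weigh at most $W_{i-1}/50$.

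Delete those items from $S_i$, and keep the heavier side of what remains. Divide it greedily into *bundles* with weights in $[W_{i-1},2W_{i-1}]$. There are at least $W_i/(10W_{i-1})$ bundles. Select the $mn_i$ bundles of least cost. Their total weight is at most $2mW_i/B=W_i/(50L)$, and their total cost is at most $20m\delta/B=\delta/(5L)$. Arrange them in $m$ lists of length $n_i$.

Altogether, the selected items weigh less than 1 and cost at most $\delta/5$.

For $t=1,\dots,m$, let $Z_t$ consist of the signed weights obtained by taking an initial segment of the $t$-th list in every phase. If two such choices last differ in phase $i$, their values differ by at least $W_{i-1}-W_{i-1}/50>\delta$. With $\rho=\delta/(4m)$, it follows that
$$|Z_t+[0,\rho]|=\rho\prod_{i=1}^L(n_i+1)\ge\frac{\rho W_L}{B^LW_0}\ge e^{-\ell}.$$

W.h.p. every subset of $K^*$ of weight below 1 has at most $|K^*|/100$ items. So Lemma 3 applies, with $v=w$ and with $K'$ the set of cheap items outside the selected bundles. It gives a set $S$ of cost at most $60m\ell\cdot100\delta/M=0.06\delta$, and an interval $I$ of length 1 inside $[-60m\ell-2,\ 60m\ell+2]$.

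*Step 4: reaching the capacity.* Put $\bar y_j=|\bar x_j-\chi_j^H|$. We have $a^T\bar y\ge2M$ by (7), and $|w^T\bar y|\le1$. So each side contributes at least $M-1/2$ to $a^T\bar y$. Since $g^T\bar y<\delta$, the items with $g_j>4\delta a_j/M$ contribute less than $M/4$.

Therefore, on each side, the items with $g_j\le4\delta a_j/M$ weigh at least $M/2$. Add such items from one side, one at a time, avoiding $S$ and the selected bundles. We obtain a set $T$ with $b-a(H)-w(T)\in I$ and $a(T)\le60m\ell+3$. Its cost is at most $0.01\delta$.

By the choice of $I$, we can flip $T$, some selected bundles and part of $S$ so that the slack lies in $[0,m\rho]=[0,\delta/4]$. For this feasible solution, slack plus cost is at most $(0.25+0.2+0.06+0.01)\delta<\delta$. This contradicts validity. □

### 5.2 A matching construction

**Proposition 4** *W.h.p. some three-phase LCI closes a fraction $\Omega(1/\log n)$ of the gap.*

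*Proof* We imitate a Chvátal–Gomory cut whose multiplier suits the items of smallest reduced cost.

Let $d_0=c_1\log n/n$ and $K_0=\{j:d_j\le d_0\}$, where the constant $c_1>0$ is so small that w.h.p. $|K_0|\le(\log n)/100$. Put $\phi_j=(d_j/d_0+1/|K_0|)/10\le1/5$. We seek a prime $t\in[n^{0.1},2n^{0.1}]$ such that, with $\varepsilon=h/t$,
$$\operatorname{frac}(w_j/\varepsilon)\le\phi_j\ \ (j\in K_0),\qquad1/3\le\operatorname{frac}(r/\varepsilon)\le1/2. \tag{9}$$

By the law of large numbers, w.h.p. $\sum_{j\in K_0\setminus\{s\}}\log(10d_0/d_j)\le4|K_0|$. Given the reduced costs, each prime then succeeds with probability $\frac16\prod_j\phi_j\ge n^{-0.05}$. There are at least $n^{0.09}$ primes in the range.

If $U$ is uniform on $[0,1]$ and $t\ne t'$ are primes, then, given $tU$ modulo 1, the value $t'U$ modulo 1 is uniform on $t$ equally spaced points. So the probability that two primes both succeed is at most $(1+O(n^{-0.1}\log n))^{|K_0|+1}=1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, w.h.p. some prime succeeds.

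By Chernoff's bound, w.h.p. for every prime in the range, each side has $\Omega(n^{0.4})$ non-idle items outside $J$ with weights in $[\varepsilon,\varepsilon+n^{-1/2}]$. Put $i_0=\lfloor r/\varepsilon\rfloor$. From these items, choose disjoint sets $Q_1\subset G$ and $Q_2,Q_3\subset N\setminus G$ with
$$|Q_1|=|Q_3|=\lceil2\log n/\varepsilon\rceil,\qquad|Q_2|=i_0+1.$$
Take $C=G\cup Q_2$ and $D=G\setminus Q_1$. By (9), $0<a(C)-b<\varepsilon$. So the seed $Q_1\cup Q_2$ is a minimal cover for the reduced capacity.

On $E=K_0\cup Q_1\cup Q_2\cup Q_3$, consider the inequality $p^Ty\le\varepsilon i_0$, where
$$p_j=\varepsilon\lfloor w_j/\varepsilon\rfloor\ \text{ on }K_0,\qquad p_j=-\varepsilon\ \text{ on }Q_1,\qquad p_j=\varepsilon\ \text{ on }Q_2\cup Q_3.$$
On the seed, this is $\varepsilon$ times the CI. In its cost form, $\varepsilon/3\le\delta\le\varepsilon/2$ and $0\le g_j\le\varepsilon\phi_j$ on $K_0$. The other costs have absolute values summing to $o(\varepsilon)$.

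The inequality is valid on $E$. Indeed, $w(S)\le r$ implies $p(S)\le r+o(\varepsilon)<\varepsilon(i_0+1)$, and $p(S)$ is a multiple of $\varepsilon$.

Each item of $Q_3\cup(K_0\setminus G)$ can be completed by seed items to a set $S$ with $p(S)=\varepsilon i_0$. Each item of $K_0\cap G$ can be so completed by items of $Q_3$. These sets are feasible, since $w(S)\le\varepsilon(i_0+1/5+o(1))\le r$. Hence the inequality arises by up-lifting $Q_3\cup(K_0\setminus G)$ and then down-lifting $K_0\cap G$.

Now down-lift the rest of $D$ and up-lift the remaining variables. Lemma 4 applies with $R=3\varepsilon$, using $Q_1$ and $Q_3$ for (i), and with $R'=O(\varepsilon)$, since $a(E)=O(\log n)$. So $g_j=O(\varepsilon)$ for all $j$.

As $d_j>d_0$ outside $K_0$, every point of the LP relaxation that satisfies this LCI has
$$\varepsilon/3\le\sigma+g^Ty\le\sigma+\varepsilon/10+O(\varepsilon/d_0)\,d^Ty.$$
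Since $\varepsilon\ge d_0$, its loss is $\Omega(d_0)=\Omega(\log n/n)$. Now apply Lemma 2. □

Propositions 3 and 4 together give the following.

**Theorem 2** *In model (1), w.h.p. the three-phase LCIs close a fraction $\Theta(1/\log n)$ of the gap. Moreover, any collection of LCIs that closes a fixed positive fraction contains an LCI that needs $\Omega(\log n/\log\log n)$ phases.*

## 6 On general LPIs

Step 1 in the proof of Proposition 3 has no analogue for LPIs, whose seed items can be heavy and can have different coefficients. We exploit this freedom. We build the seed from items outside the core, chosen so that lifting gives each core item a prescribed coefficient. Put
$$\tau=\Delta/20,\qquad\eta=\frac1{n\log^6n},\qquad\zeta=\frac{\log^{20}n}n.$$

Let $S^*$ be the optimal flip set. W.h.p. every other feasible set has loss at least $\Gamma+\Omega(1/(n\log n))$. This is the isolation argument of [4, 18], applied in model (1). Given all data except $q_j$, the best profits with $x_j=1$ and with $x_j=0$ differ by $q_j$ plus a constant. So they are within $1/(n\log n)$ of each other with probability at most $2/(n\log n)$, and we take a union bound over $j$.

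Note also that w.h.p. $|J|=O(\log^4n)$, so that $\eta|J|=o(1/(n\log n))$.

### 6.1 A template

Each $j\in J$ will receive six *helpers* from $N\setminus J$. The helpers $j^1,j^2$ will lie outside $G$, and $j^3,\dots,j^6$ will lie in $G$. We first assign them *nominal weights*. For each $j$, draw $\xi_1,\xi_2,\xi_3$ independently and uniformly from $[0.49h,0.51h]$, and use the following values.

| Helpers | Nominal weight |
|---|---|
| $j^1$ and $j^3$ | $\xi_1-w_j/4$ |
| $j^2$ and $j^4$ | $\xi_2-w_j/4$ |
| $j^5$ | $\xi_3+w_j/4$ |
| $j^6$ | $\xi_1+\xi_2-\xi_3+w_j/4$ |

All of these lie in $[0.22h,0.78h]$. Let $\tilde w$ denote the signed nominal weights, with $\tilde w_j=w_j$ on $J$. The *circuits* are the sets
$$\{j^1,j^3\},\qquad\{j^2,j^4\},\qquad\{j,j^1,j^2,j^5,j^6\}.$$
Each circuit has $\tilde w=0$.

Call the helpers, and the core items with $d_j>\tau$, *dear*. A *pattern* is a set of core items and helpers that has at most $200/h$ dear members, and whose other members have total reduced cost at most $(1-h/200)\Delta$.

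**Lemma 7** *W.h.p. the following statements hold.*

*(a) No pattern $S$ has $|\tilde w(S)-r|\le\zeta\log n$.*

*(b) Every pattern $S$ with $|\tilde w(S)|\le\zeta\log n$ is a disjoint union of circuits.*

*(c) The nominal weights of distinct helpers on the same side differ by more than $\zeta\log n$.*

*Proof* Condition on the sides and reduced costs. By Lemma 2, there are $n^{1-\Omega(1)}$ patterns. Since $r$ is independent of $\tilde w$, a union bound gives (a).

The quantity $\tilde w(S)$ is a linear form in the independent variables $w_j$ and $\xi_i$, with coefficients in $\frac14\mathbb Z$. Unless the form is identically zero, it lies within $\zeta\log n$ of 0 with probability $O(\zeta\log n)$. A union bound excludes all such patterns. The same argument gives (c).

Suppose that the form is identically zero. For a given $j$, let $e_0,e_1,\dots,e_6$ indicate whether $j,j^1,\dots,j^6$ belong to $S$. Comparing coefficients gives
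$$e_1-e_3=e_2-e_4=e_5=e_6=e_0.$$
If the common value is 1, we obtain the third circuit. If it is 0, we obtain a union of some of the first two. □

In particular, $S^*$ has no dear member. Otherwise it would be a pattern with slack $O(\Delta)$, by Lemma 2, and this contradicts (a).

### 6.2 Choosing the helpers

**Lemma 8** *W.h.p. the following statements hold for the items outside $J$.*

*(a) Every interval of length $\tau$ in $[h/5,4h/5]$ contains the weight of an item in $G$. Every interval of length $\tau$ in $[\frac12\log^{-1/2}n,\,h]$ contains the weight of an item outside $G$.*

*(b) For all $z,z'\in[0.21h,0.79h]$, there are distinct $i,i'\in G$ with $|a_i-z|\le\zeta$, $|a_{i'}-z'|\le\zeta$ and $0\le a_i+a_{i'}-z-z'\le\eta/2$.*

*Proof* In (a), the relevant weights have intensity $\Omega(n\log^{-1/2}n)$. So a fixed interval of length $\tau/2$ is empty with probability $\exp(-\Omega(\log^{3/2}n))$, and a union bound applies. The same holds if only odd-indexed items are used.

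For (b), it suffices to treat $z,z'$ on a grid of spacing $\eta/100$, with tolerance $\zeta/2$ and with the sum in $z+z'+[\eta/8,3\eta/8]$. The odd-indexed items supply $\Omega(\log^{18}n)$ weights within $\zeta/4$ of $z$ that are pairwise at least $\tau$ apart. Each even-indexed item completes a pair with probability $\Omega(\eta\log^{18}n)$. So all of them fail with probability $\exp(-\Omega(\log^{12}n))$, which permits a union bound over the grid. □

Define coefficients for the helpers by
$$\alpha_i=(1+\tau)a_i\ \ (i=j^3,\dots,j^6),\qquad\alpha_{j^1}=\alpha_{j^3},\qquad\alpha_{j^2}=\alpha_{j^4}.$$
Give the core item $j$ the signed coefficient
$$p_j=\alpha_{j^5}+\alpha_{j^6}-\alpha_{j^1}-\alpha_{j^2}.$$
In the notation of Sect. 3.4, every circuit then has $p=0$.

We now choose the actual helpers, using Lemma 8. First take $j^3,j^4$ with weights within $\tau$ of their nominal values. Next take $j^1,j^2$ so that their costs $g=w-p$ lie in $[\tau,2\tau]$. Finally take $j^5,j^6$ so that
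$$g_j\in\begin{cases}d_j+[\eta,2\eta]&\text{if }j\in S^*,\\ \min\{d_j,\tau\}-[\eta,2\eta]&\text{if }j\in J\setminus S^*.\end{cases} \tag{10}$$
This is possible because (10) confines $a_{j^5}+a_{j^6}$ to an interval of length at least $\eta/2$, lying within $O(\tau)$ of the nominal sum.

Every helper is within $2\zeta$ of its nominal weight. Hence the helpers are distinct by Lemma 7(c), and $w(S)=\tilde w(S)+O(\zeta)$ for every pattern $S$.

A helper $i\in G$ has cost $\tau a_i$. So every dear item costs at least $h\tau/5=h\Delta/100$. Let $E$ consist of $J$ and all helpers. By (10), a set $S\subseteq E$ is a pattern in each of the following two cases:
$$g(S)\le\Delta/2;\qquad\text{or}\qquad g(S)\le(1+o(1))\Delta\ \text{ and $S$ has a dear member}. \tag{11}$$

### 6.3 One inequality closes the gap

**Theorem 3** *In model (1), w.h.p. there is a three-phase LPI whose addition to the LP relaxation makes the optimal 0-1 solution the unique LP optimum.*

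*Proof* W.h.p. $\log^{-1/2}n\le r\le h$. By Lemma 8(a), there is an item $e\notin G\cup J$ with
$$r':=r-a_e\in[8\tau,9\tau].$$
By Lemma 7(a), applied to singletons, $e$ is not a helper. Take the pack $P=G\cup\{e\}$. Let the seed consist of the helpers in $G$, and let $D$ be the rest of $P$. We scale the seed inequality by $1+\tau$.

*Step 1: lifting the helpers and the core.* We claim that $\sum_{i\in E}p_iy_i\le0$ is valid while the variables outside $E$ keep their fixed values.

Otherwise, some $S\subseteq E$ has $w(S)\le r'$ and $p(S)>0$. Then
$$-2\eta|J|\le g(S)<w(S)\le9\tau<\Delta/2.$$
By (11), $S$ is a pattern, and $|\tilde w(S)|=O(\zeta)$. By Lemma 7(b), it is a disjoint union of circuits. Hence $p(S)=0$, a contradiction.

On the seed, the inequality is the scaled pack inequality. Every circuit $S$ is tight, and it is feasible because $w(S)=g(S)\le8\tau\le r'$. So, by the criterion of Sect. 3.4, the inequality is obtained by up-lifting all $j^1$ and $j^2$, then up-lifting $J\setminus G$, and then down-lifting $J\cap G$.

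*Step 2: down-lifting $e$.* With $x_e=1$, the current inequality reads $\sigma+\sum_{i\in E}g_iy_i\ge r'$. Down-lifting $e$ turns it into
$$\sigma+\sum_{i\in E}g_iy_i+(\delta-r')y_e\ge\delta,$$
where
$$\delta=\min\{r-w(S)+g(S):\ S\subseteq E,\ w(S)\le r\}.$$

The minimum is attained at $S^*$. Indeed, by (10), the value of $S^*$ is within $2\eta|J|$ of $\Gamma=(1+o(1))\Delta$. Any other feasible set without dear members has a larger value, by isolation. A feasible set with a dear member and no larger value would be a pattern by (11). Its slack would be $O(\Delta)$, contrary to Lemma 7(a).

So the inequality is tight at $S^*$. Also, $g_e=\delta-r'$ lies in $[\Delta/2,\Delta]$.

*Step 3: lifting the other variables.* Down-lift the rest of $D$, and then up-lift the remaining variables. The result is a three-phase LPI. We check the hypotheses of Lemma 4 for the set $E\cup\{e\}$.

For (i), apply Lemma 3 with $Z_i=\{0\}$, $\rho=1/n$, $\ell=\log n$, $K'=K^*$ and $v=w$. It gives an interval of length 1 within distance $60m\log n+1$ of 0. The unused items on each side of $K^*$ are heavy enough to shift any target $r-z$, with $|z|\le\log n$, into this interval. So some $S\subseteq K^*$ leaves slack in $[0,m/n]$. Since $g(S)\le d(K^*)+2\eta|J|=O(\Delta)$, condition (i) holds with $R=O(\Delta)$.

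For (ii), note that $e$ and all dear items cost more than $2R/\log n$. W.h.p. there are $O(\log^2n)$ other items in $E$, and each costs at least $-2\eta$. So (ii) holds with $R'=O(\Delta\log n)$.

It follows that $g_j=O(\log^3n/n)<d_j$ for every $j\notin J$.

*Step 4: solving the LP.* By Step 3 and (10), we have $g_j>d_j$ on $S^*$ and $g_j<d_j$ elsewhere. Hence every $x\in[0,1]^n$ that satisfies the LPI has loss
$$\sigma+d^Ty=(\sigma+g^Ty)+(d-g)^Ty\ \ge\ \delta+d(S^*)-g(S^*)=\Gamma.$$
The last equality holds because the LPI is tight at $S^*$. The loss equals $\Gamma$ only if $y=\chi^{S^*}$. □

## 7 Concluding remarks

In model (1), the families tested in [14] fall into three classes, in the same order as their average performance on the dense instances there. The fraction of the gap closed is about $1/\log^2n$ without down-lifting, of order $1/\log n$ for three-phase LCIs, and exactly 1 for three-phase LPIs. So, for large $n$, even exact separation cannot make three-phase LCIs close a fixed fraction of the gap. Any shortfall of LPIs in this model is a matter of separation alone.

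The results have several limits. They are asymptotic, with large constants, and do not predict the percentages observed for a few hundred items. They concern a single constraint with real weights. Also, the LPI of Theorem 3 is built from the optimal solution, and its phases are not assigned by the rule of [12].

Nevertheless, the construction suggests a change worth testing. The heuristics of [14] put every pack item with LP value 1 into $D$. Our seed consists entirely of such items, chosen for their weights, and our first phase up-lifts helpers whose LP value is 0.

Two questions remain open. With several constraints, do LPIs close asymptotically the same fraction of the gap as all knapsack facets? And can LCIs with $O(\log n)$ phases close a constant fraction?

## References

1. Alon, N., Roichman, Y.: Random Cayley graphs and expanders. Random Struct. Algorithms **5**, 271–284 (1994)
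2. Atamtürk, A.: Cover and pack inequalities for (mixed) integer programming. Ann. Oper. Res. **139**, 21–38 (2005)
3. Balas, E.: Facets of the knapsack polytope. Math. Program. **8**, 146–164 (1975)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
5. Borst, S., Dadush, D., Huiberts, S., Tiwari, S.: On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346 (2020)
6. Chen, W.-K., Dai, Y.-H.: On the complexity of sequentially lifting cover inequalities for the knapsack polytope. Sci. China Math. **64**, 211–220 (2021)
7. Chu, P.C., Beasley, J.E.: A genetic algorithm for the multidimensional knapsack problem. J. Heuristics **4**, 63–86 (1998)
8. Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. Math. Program. **206**, 33–59 (2024)
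9. Dey, S.S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in polytime. In: Proc. SODA (2021)
10. Dyer, M.E., Frieze, A.M.: Probabilistic analysis of the multidimensional knapsack problem. Math. Oper. Res. **14**, 162–176 (1989)
11. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P.: Lifted cover inequalities for 0-1 integer programs: computation. INFORMS J. Comput. **10**, 427–437 (1998)
12. Hoffman, K.L., Padberg, M.W.: Improving LP-representations of zero-one linear programs for branch-and-cut. ORSA J. Comput. **3**, 121–134 (1991)
13. Hunsaker, B., Tovey, C.A.: Simple lifted cover inequalities and hard knapsack problems. Discrete Optim. **2**, 219–228 (2005)
14. Kaparis, K., Letchford, A.N.: Separation algorithms for 0-1 knapsack polytopes. Math. Program. **124**, 69–91 (2010)
15. Kneser, M.: Summenmengen in lokalkompakten abelschen Gruppen. Math. Z. **66**, 88–110 (1956)
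16. Letchford, A.N., Souli, G.: On lifted cover inequalities: a new lifting procedure with unusual properties. Oper. Res. Lett. **47**, 83–87 (2019)
17. Lueker, G.S.: On the average difference between the solutions to linear and integer knapsack problems. In: Applied Probability–Computer Science: The Interface, vol. 1, pp. 489–504. Birkhäuser (1982)
18. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
19. Prasad, S., Vitercik, E., Balcan, M.-F., Sandholm, T.: New sequence-independent lifting techniques for cutting planes and when they induce facets. arXiv:2401.13773 (2024)
20. Van Roy, T.J., Wolsey, L.A.: Solving mixed integer programming problems using automatic reformulation. Oper. Res. **35**, 45–57 (1987)
21. Wolsey, L.A.: Faces for a linear inequality in 0-1 variables. Math. Program. **8**, 165–178 (1975)
22. Weismantel, R.: On the 0/1 knapsack polytope. Math. Program. **77**, 49–68 (1997)
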